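\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\VAR}{\operatorname{VAR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tht}{\theta_\star}
\newcommand{\thnm}{\hat\theta_n^m}
\newcommand{\lan}{\bar\ell_n}
\newcommand{\lanm}{\bar\ell_n^m}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\topr}{\to_{\rm p}}
\newcommand{\tod}{\to_{\rm d}}

\title{A sharp condition for asymptotic normality of Monte Carlo maximum likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Monte Carlo maximum likelihood estimator in models with intractable norming constants and covariates, when the data and the Monte Carlo sample both grow. We prove asymptotic normality without uniformity in the covariate and without second moments of the importance weights. For the class of models with bounded scores we find the necessary and sufficient tail condition, which is a weak moment of order $3/2$. If the model is correctly specified, one additional term in the Monte Carlo sum makes this condition superfluous.
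\end{abstract}

\section{Introduction}

In Markov random fields and many other models the likelihood contains a norming constant which cannot be evaluated. Monte Carlo maximum likelihood (MCML) replaces this constant by an importance sampling average and maximizes the resulting function. When the model has covariates, every observation has its own constant, and a single Monte Carlo (MC) sample is used to approximate all of them. We ask how well the instrumental distribution has to fit these many targets.

The theory of MCML for fixed data is due to Geyer and Thompson \cite{GT,Geyer}. Limit theorems which also account for randomness of the data were obtained for missing data models in \cite{Cappe,SG}. For intractable constants with covariates, asymptotic normality was proved by Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR}. Their theorem was extended in \cite{MNR} to reversible, geometrically ergodic Markov chains. These two papers are the closest to ours. Both assume that the derivative of the importance weight is square integrable, jointly in the simulated response and the covariate. Both also assume that the MC approximation converges uniformly over all values of the covariate, which fails already in Gaussian regression with a Gaussian design.

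We use the setting of \cite{MNPR}. The conditional density of a response $y\in\mathcal Y$ given a covariate $x\in\mathcal X$ is modelled as
\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad C(x,\theta)=\int f(y|x,\theta)\,dy,\qquad \theta\in\mathbb R^d .
\]
Here $\mathcal Y$ and $\mathcal X$ are Borel subsets of Euclidean spaces and $dy$ is a $\sigma$-finite measure. The observations $(Y_i,X_i)$, $i\le n$, are i.i.d.\ with a distribution $g$ which may lie outside the model. The target $\tht$ maximizes $\Ex_g\log p(Y|X,\theta)$. An MC sample $Y^1,\ldots,Y^m$ from a density $h>0$ is generated independently of the data, and the estimator $\thnm$ maximizes
\begin{equation}\label{mcml}
\lanm(\theta)=\frac1n\sum_{i=1}^n\log\frac{f(Y_i|X_i,\theta)}{C_m(X_i,\theta)},\qquad
C_m(x,\theta)=\frac1m\sum_{k=1}^m\frac{f(Y^k|x,\theta)}{h(Y^k)}.
\end{equation}
Let $\grad$ denote differentiation in $\theta$, and let $\Ex_X$ denote integration over the covariate alone. Put $p_\star(y|x)=p(y|x,\tht)$ and
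\begin{gather*}
s(y|x)=\grad\log p(y|x,\tht),\qquad w(y|x)=\frac{p_\star(y|x)}{h(y)},\qquad \phi(y|x)=\frac{\grad p(y|x,\tht)}{h(y)},\\
\bar w(y)=\Ex_Xw(y|X),\qquad \bar\phi(y)=\Ex_X\phi(y|X).
\end{gather*}
For independent simulations, the main theorem of \cite{MNPR} says that
\begin{equation}\label{approx}
\thnm\sim_{\rm approx.}\mN\left(\tht,\;D^{-1}\left(\frac Vn+\frac Wm\right)D^{-1}\right),
\end{equation}
where $V=\VAR_g s$, $D=\Ex_g\hess\log p(Y|X,\tht)$ and $W=\VAR_h\bar\phi$.

To describe our results, let $Q$ be the law of $(Y,X)$ when $Y\sim h$ and $X\sim g$ are independent. Let $P_\star$ be its law when $X\sim g$ and $Y\sim p_\star(\cdot|X)$, so that $dP_\star/dQ=w$. The decisive condition is
\begin{equation}\label{tail}
\tau(t):=P_\star(w>t)=o(t^{-1/2}),\qquad t\to\infty .
\end{equation}
It follows from $\Ex_Qw^{3/2}<\infty$, and it implies $\Ex_Qw^q<\infty$ for $0<q<3/2$. We prove the following.
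\begin{itemize}
\item For independent simulations and Lebesgue densities, \eqref{approx} holds in all models with bounded scores that pass through $p_\star$ \emph{if and only if} $\bar w\in L^2(h)$ and \eqref{tail} holds. If $\bar w\in L^2(h)$ but $\tau(t)$ is of order $t^{-\alpha}$ with $\alpha\le1/2$, the exact requirement is $m/n^{1/(2\alpha)}\to\infty$ (Corollary \ref{iff}).
\item If the scores are unbounded but have all moments, any moment of the weights of order above $3/2$ suffices, together with finiteness of $W$. This is a part of Theorem \ref{main}, which allows nonreversible chains and contains the theorems of \cite{MNPR,MNR}.
\item In a correctly specified model, if $Y_i$ is appended to the i.i.d.\ sample used for $C(X_i,\theta)$, then \eqref{approx} holds with the same covariance and no condition on $\tau$ (Theorem \ref{aug}).
\end{itemize}
The reason for \eqref{tail} is that a fraction of the covariates, roughly $\tau(m)$, is not served by the MC sample. These covariates produce a bias which $W$ does not reflect. A toy example shows the effect.

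\begin{exam}\label{toy}
Let $\mathcal Y$ be a circle of length one and $h=1$. The covariate is an arc $J$ with uniformly distributed position and independent length $\sigma$, where $\Pb(\sigma\le t)=(4t)^\alpha$ for $t\le1/4$. Put $f=e^\theta/\sigma$ on $J$ and $f=1/(1-\sigma)$ outside $J$, so that $C=1+e^\theta$. The data follow this model with $\tht=0$. Then $V=-D=1/4$. By rotation invariance $\bar w=1$ and $W=0$, so \eqref{approx} predicts $\sqrt n\,\hat\theta_n^n\tod\mN(0,4)$. We have $\tau(t)=\frac12(2/t)^\alpha$ for $t\ge2$, and Theorem \ref{bounded} confirms the prediction for $\alpha>1/2$. The moment $\Ex_Q\phi^2$ required in \cite{MNPR,MNR} is finite only for $\alpha>1$.

For $\alpha\le1/2$ the prediction is false. Let $\nu$ be the fraction of MC points in $J$. The function
\[
\rho=\grad\log C_m(x,0)=\frac{\nu/\sigma}{\nu/\sigma+(1-\nu)/(1-\sigma)}
\]
is concave in $\nu$, and comparison with its tangent at $\nu=\sigma$ gives
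\[
\rho\le\frac12+\frac{\nu-\sigma}{4\sigma(1-\sigma)}-\frac16\ind(\nu=0).
\]
Fix any MC sample with $m\ge2$ and average over the position of $J$. The mean of $\nu$ is $\sigma$, and $\nu=0$ with probability at least $1/2$ if $\sigma\le1/(2m)$. Hence $\Ex_X\rho\le\frac12-\frac1{12}(2/m)^\alpha$. Since $\rho$ is bounded and tends to $1/2$ a.s., its average over $X_1,\ldots,X_n$ is $\Ex_X\rho+o_p(n^{-1/2})$. The Taylor expansion \eqref{taylor} below now yields
\[
\Big(\frac14+o_p(1)\Big)\sqrt n\,\hat\theta_n^n\ \ge\ \frac1{\sqrt n}\sum_{i=1}^ns(Y_i|X_i)+\frac{2^\alpha}{12}\,n^{1/2-\alpha}+o_p(1).
\]
Thus $\sqrt n\,\hat\theta_n^n\topr\infty$ for $\alpha<1/2$, and a centred normal limit is impossible for $\alpha=1/2$.
\end{exam}

We begin in Section 2 with bounded scores, where the exact condition can be found. The general theorem is in Section 3 and the modified estimator is in Section 4.

Shared simulation draws have also been studied for nonsmooth econometric estimators \cite{AGHL} and, under second and higher moments, for nested simulation \cite{ZFLW}. The use of the tail $\tau$ and of truncated weights in importance sampling for a single target is due to Chatterjee and Diaconis \cite{CD}. The integral of $\tau$, which appears in our bounds, is the integrated coverage of Block and Shetty \cite{BS}. The projection of the MC gradient on $\bar\phi$ is taken from \cite{MNPR}. Appending the observed response to the simulated ones is known as sampling of alternatives \cite{McF} or ranking noise contrastive estimation. Its asymptotic normality is proved in \cite{MC,STS} for a fixed number of fresh draws per observation, whereas our sample is shared and grows. For models without covariates, a contrastive estimator is compared with MCML in \cite{RC}.

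\section{Model with bounded scores}

Throughout the paper $U=\{\theta:|\theta-\tht|\le\delta\}$ for some $\delta>0$, and $p(y|x,\cdot)$ is twice continuously differentiable in a neighbourhood of $U$. Matrices carry the operator norm, and $N=\min(n,m)$. We always make the following assumption on the simulations.
\begin{itemize}
\item[(M)] $(Y^k)$ is a Markov chain with kernel $\Pi$ and stationary density $h$. The law of $Y^1$ is absolutely continuous with respect to $h$. The operator $I-\Pi$ has a bounded inverse on $L_0^2(h)$, the space of centred square integrable functions.
\end{itemize}
This covers i.i.d.\ samples, reversible geometrically ergodic chains \cite{RR} and all irreducible chains on finite spaces. If $\bar\phi\in L^2(h)$, we put $W=\lim_m m^{-1}\VAR\sum_{k=1}^m\bar\phi(Y^k)$, computed for the stationary chain. We also need the notation
\begin{gather*}
w_\theta(y|x)=\frac{p(y|x,\theta)}{h(y)},\qquad Z_m(x,\theta)=\frac{C_m(x,\theta)}{C(x,\theta)}=\frac1m\sum_{k=1}^mw_\theta(Y^k|x),\\
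\lan(\theta)=\frac1n\sum_{i=1}^n\log p(Y_i|X_i,\theta),\qquad r_n^m(\theta)=\frac1n\sum_{i=1}^n\log Z_m(X_i,\theta),\\
L(y,x)=\sup_{\theta\in U}\max\big\{1,\ |\grad\log p(y|x,\theta)|,\ |\hess\log p(y|x,\theta)|^{1/2}\big\}.
\end{gather*}
Then $\lanm=\lan-r_n^m$. With $\psi_m(t)=t\min(1,t/m)$, define
\[
a_m=\Ex_Q\psi_m(|\phi|),\qquad b_m=\Ex_Q\psi_m(w)=\frac1m\int_0^m\tau(t)\,dt .
\]
Always $b_m\to0$, and \eqref{tail} is equivalent to $\sqrt m\,b_m\to0$.

We call $\thnm$ a \emph{consistent root} if $\thnm\topr\tht$ and $\grad\lanm(\thnm)=0$ with probability tending to one. Every consistent maximizer is such a root. The precise form of \eqref{approx}, for a given sequence of pairs $(n,m)$ with $N\to\infty$, is
\begin{equation}\label{AN}
\sqrt N\,D(\thnm-\tht)\tod\mN(0,\beta_1V+\beta_2W)
\end{equation}
along every subsequence on which $N/n\to\beta_1$ and $N/m\to\beta_2$. If $V$ and $W$ are positive definite, this is equivalent to
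\[
\left(\frac Vn+\frac Wm\right)^{-1/2}D(\thnm-\tht)\tod\mN(0,I).
\]

\begin{thm}\label{bounded}
Assume that
\begin{enumerate}
\item $p>0$ and $L(y,x)\le K$ for a constant $K$,
\item $\Ex_gs=0$ and $D$ is negative definite.
\end{enumerate}
Then a consistent root exists, and every consistent root satisfies
\begin{equation}\label{expb}
-(D+o_p(1))(\thnm-\tht)=\frac1n\sum_{i=1}^ns(Y_i|X_i)-\frac1m\sum_{k=1}^m\bar\phi(Y^k)+O_p\big(b_m+\sqrt{b_m/n}\big).
\end{equation}
If $\bar\phi\in L^2(h)$ and $\sqrt N\,b_m\to0$, then \eqref{AN} holds. In particular, if $\bar w\in L^2(h)$ and \eqref{tail} holds, then \eqref{AN} holds for $n,m\to\infty$ at arbitrary rates.
\end{thm}

For the converse, fix $p_\star>0$ and the law of the covariate, and let the data come from $P_\star$. For a bounded measurable function $T(y,x)$ with $I_T=\Ex\VAR(T(Y,X)|X)>0$ consider the exponential family
\begin{equation}\label{tilt}
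f(y|x,\theta)=p_\star(y|x)e^{\theta T(y,x)},\qquad\theta\in\mathbb R .
\end{equation}
It satisfies assumptions 1 and 2 with $\tht=0$ and $D=-I_T$. Denote its MCML estimator by $\thnm(T)$, and set it to zero if there is no unique maximizer.

\begin{thm}\label{converse}
Let the chain be stationary and fix a sequence of pairs $(n,m)$ with $N\to\infty$. Suppose that for every family \eqref{tilt} the variables $\sqrt N\,\thnm(T)$ converge in distribution to some probability law on $\mathbb R$. Then
\[
\sqrt N\,\tau(2m)\to0 .
\]
If moreover $n=m=1,2,\ldots$, the MC sample is i.i.d.\ and $dy$ is the Lebesgue measure, then $\bar w\in L^2(h)$.
\end{thm}

\begin{cor}\label{iff}
Let the chain be stationary. Let $\mathcal M$ be the class of all models which satisfy assumptions 1 and 2 of Theorem \ref{bounded} and have the given $p_\star$ and the given law of the covariate.
\begin{enumerate}
\item[(i)] If $\bar w\in L^2(h)$, then \eqref{AN} holds throughout $\mathcal M$ at arbitrary rates if and only if \eqref{tail} holds. For i.i.d.\ simulations and Lebesgue densities, $\bar w\in L^2(h)$ is necessary as well.
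\item[(ii)] If $\bar w\in L^2(h)$ and $\tau(t)\asymp t^{-\alpha}$ with $0<\alpha\le1/2$, then \eqref{AN} holds throughout $\mathcal M$ along a given sequence if and only if $m/n^{1/(2\alpha)}\to\infty$.
\end{enumerate}
\end{cor}

The necessity concerns the class $\mathcal M$. A particular model may need less, for instance if it does not depend on $\theta$ at the covariates with large weights. Note also that no rate of convergence of $\thnm$ is assumed. In exponential families $\lanm$ is concave, and Lemma \ref{lemT} shows that the global maximizer is a consistent root.

Before the proofs we collect the consequences of (M). The stationary chain is ergodic, because $\Pi$ fixes no nonzero element of $L^2_0(h)$. For $u\in L_0^2(h)$ and $v=(I-\Pi)^{-1}u$ we have the decomposition of Gordin and Lif\v sic \cite{GL},
\[
\sum_{k=1}^mu(Y^k)=\sum_{k=1}^m\big[v(Y^{k+1})-\Pi v(Y^k)\big]+v(Y^1)-v(Y^{m+1}).
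\]
The brackets are stationary ergodic martingale differences. Hence, for a constant $\kappa$ and all scalar or vector functions $u\in L^2(h)$,
\begin{equation}\label{var}
\Ex\Big|\frac1m\sum_{k=1}^mu(Y^k)-\Ex_hu\Big|^2\le\frac\kappa m\Ex_h|u|^2 .
\end{equation}
If $\bar\phi\in L_0^2(h)$, it also follows that $W$ exists, and the martingale CLT gives
\begin{equation}\label{clt}
\frac1{\sqrt m}\sum_{k=1}^m\bar\phi(Y^k)\tod\mN(0,W).
\end{equation}
Under (M), the joint law of the data and the chain is absolutely continuous with respect to its stationary version. So $o_p$ and $O_p$ statements carry over from the stationary case. So does \eqref{clt}, because a CLT for partial sums of an ergodic stationary sequence is preserved by an absolutely continuous change of measure \cite{Eag}. Accordingly, \emph{all expectations and probabilities in the bounds below refer to the stationary chain}, and $X\sim g$ is independent of it.

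The first lemma is the usual Taylor argument. It uses the following regularity condition, which does not involve the simulations.
\begin{itemize}
\item[(R)] $\Ex_gs=0$, $V$ is finite, $D$ is negative definite, $D(\theta)=\Ex_g\hess\log p(Y|X,\theta)$ is continuous at $\tht$, and $\sup_U|\hess\lan(\theta)-D(\theta)|\topr0$.
\end{itemize}

\begin{lem}\label{lemT}
Assume {\rm(R)}. Let $r$ be a random function depending on $(n,m)$, twice continuously differentiable on $U$ with probability tending to one, with $\grad r(\tht)\topr0$ and $\sup_U|\hess r|\topr0$. Then $\lan-r$ has a consistent root. If $\lan-r$ is concave, this root is its unique maximizer with probability tending to one. Every consistent root satisfies
\begin{equation}\label{taylor}
-(D+o_p(1))(\thnm-\tht)=\grad\lan(\tht)-\grad r(\tht).
\end{equation}
If $\bar\phi\in L_0^2(h)$ and $\grad r(\tht)=m^{-1}\sum_k\bar\phi(Y^k)+o_p(N^{-1/2})$, then \eqref{AN} holds.
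\end{lem}

\begin{proof}
There are $\eta>0$ and a closed ball $U'\subset U$ centred at $\tht$ such that, with probability tending to one, $\hess(\lan-r)\le-\eta I$ on $U'$. On this event the maximizer over $U'$ lies within $2|\grad(\lan-r)(\tht)|/\eta=o_p(1)$ of $\tht$. With probability tending to one it is thus interior to $U'$ and is a strict local maximizer. This proves the first two claims. Integration of the Hessian along the segment from $\tht$ to a consistent root gives \eqref{taylor}. The last claim follows from the CLT for $\grad\lan(\tht)$, from \eqref{clt} and from independence of the two samples.
\end{proof}

The next lemma replaces both the uniform convergence and the second moment used in \cite{MNPR,MNR}. Put $\Gamma_m(x)=\grad\log Z_m(x,\tht)$ if $Z_m(x,\tht)\ge1/2$, and $\Gamma_m(x)=0$ otherwise.

\begin{lem}\label{lemG}
There is a constant $c$, depending only on $\kappa$, such that for all $x$ and $\theta\in U$
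\begin{equation}\label{bad}
\Pb\big(Z_m(x,\theta)<1/2\big)\le c\,\Ex_h\psi_m\big(w_\theta(Y|x)\big).
\end{equation}
If $\Ex_Q|\phi|<\infty$ and $\Ex_h\phi(Y|x)=0$ for almost all $x$, then
\begin{equation}\label{good}
\Ex\Big|\frac1n\sum_{i=1}^n\Gamma_m(X_i)-\frac1m\sum_{k=1}^m\bar\phi(Y^k)\Big|\le c\Big(a_m+\sqrt{a_mb_m}+\sqrt{a_m/n}\Big).
\end{equation}
\end{lem}

\begin{proof}
Split a function $u\in L^1(h)$ into $u\ind(|u|\le m)$ and $u\ind(|u|>m)$. Let $A'$ and $A''$ be the centred MC averages of the two parts. By \eqref{var} and the triangle inequality,
\begin{equation}\label{split}
\Ex|A'|^2\le\kappa\,\Ex_h\psi_m(|u|),\qquad\Ex|A''|\le2\,\Ex_h\psi_m(|u|).
\end{equation}
Take $u=w_\theta(\cdot|x)$ and $\zeta=\min(1,|Z_m(x,\theta)-1|)$. Then $\zeta^2\le2|A'|^2+2|A''|$, so
\begin{equation}\label{zeta}
\Ex\zeta^2\le(2\kappa+4)\,\Ex_h\psi_m\big(w_\theta(Y|x)\big).
\end{equation}
Markov's inequality gives \eqref{bad}.

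Now let $\theta=\tht$. With $u=\phi(\cdot|x)$ we obtain $\grad Z_m(x,\tht)=B'(x)+B''(x)$, where $\Ex|B'(X)|^2\le\kappa a_m$ and $\Ex|B''(X)|\le2a_m$ by \eqref{split}. For $z\ge1/2$ we have $|1/z-1|\le\min(1,2|z-1|)$, while $Z_m<1/2$ implies $2\zeta>1$. In both cases
\[
|\Gamma_m-\grad Z_m|\le|\grad Z_m|\min(1,2\zeta)\le2|B'|\zeta+|B''| .
\]
By the Cauchy--Schwarz inequality and \eqref{zeta},
\[
\Ex|\Gamma_m(X)-\grad Z_m(X,\tht)|\le2\sqrt{\kappa(2\kappa+4)a_mb_m}+2a_m .
\]
Finally, $\Ex_X\grad Z_m(X,\tht)=m^{-1}\sum_k\bar\phi(Y^k)$, and the $X_i$ are i.i.d.\ given the MC sample. Using the conditional variance for $B'$ and the triangle inequality for $B''$, we get
\[
\Ex\Big|\frac1n\sum_{i=1}^n\grad Z_m(X_i,\tht)-\frac1m\sum_{k=1}^m\bar\phi(Y^k)\Big|\le\sqrt{\kappa a_m/n}+4a_m .
\]
The last two bounds imply \eqref{good}.
\end{proof}

For the Hessian, put $H_m(x)=\sup_U|\hess\log Z_m(x,\theta)|$ and $w^U=\sup_Uw_\theta$. If $p>0$, let $\omega_k(x,\theta)=w_\theta(Y^k|x)/(mZ_m(x,\theta))$. These weights sum to one.

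\begin{lem}\label{lemH}
Let $p>0$. For $\theta\in U$,
\begin{equation}\label{conv}
|\grad\log Z_m(x,\theta)|\le\sum_k\omega_kL(Y^k,x),\qquad|\hess\log Z_m(x,\theta)|\le2\sum_k\omega_kL^2(Y^k,x).
\end{equation}
If $x$ is such that $\Ex_h[w^U(Y|x)L^2(Y,x)]<\infty$, then $\Ex_h\phi(Y|x)=0$ and a.s.\ $Z_m(x,\cdot)\to1$ in $C^2(U)$. In particular $H_m(x)\to0$ a.s.
\end{lem}

\begin{proof}
The gradient of $\log Z_m$ is the $\omega$-weighted mean of the vectors $\grad\log p(Y^k|x,\theta)$. Its Hessian is the weighted covariance of these vectors plus the weighted mean of $\hess\log p(Y^k|x,\theta)$. This gives \eqref{conv}. The functions $w_\theta$, $\grad w_\theta$, $\hess w_\theta$ are continuous in $\theta$ and dominated by $2w^UL^2$. We may therefore differentiate $\Ex_hw_\theta=1$ twice, so their means are $1$, $0$, $0$. The ergodic theorem for integrable random elements of the separable Banach space $C(U)$ \cite[Section 4.2]{Kre} completes the proof.
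\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Condition (R) follows from the assumptions, dominated convergence and the uniform LLN. Since $w^U\le e^{\delta K}w$, Lemma \ref{lemH} applies to every $x$. Moreover $H_m\le2K^2$, so $\Ex\sup_U|\hess r_n^m|\le\Ex H_m(X)\to0$. By \eqref{conv} and \eqref{bad},
\[
\Ex|\grad\log Z_m(X,\tht)-\Gamma_m(X)|\le K\,\Pb\big(Z_m(X,\tht)<1/2\big)\le cKb_m .
\]
From $|\phi|\le Kw$ we get $a_m\le K^2b_m$. Thus \eqref{good} gives
\[
\grad r_n^m(\tht)=\frac1m\sum_{k=1}^m\bar\phi(Y^k)+O_p\big(b_m+\sqrt{b_m/n}\big),
\]
which is $o_p(1)$ by the ergodic theorem. All claims now follow from Lemma \ref{lemT} and the inequality $|\bar\phi|\le K\bar w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Index the pairs $(n,m)$ by $j$. For bounded $T$ put
\[
\hat P_j(T)=\frac1n\sum_{i=1}^n\sum_{k=1}^m\omega_k(X_i,0)T(Y^k,X_i),\qquad
\xi_j(T)=\sqrt N\Big[\frac1n\sum_{i=1}^nT(Y_i,X_i)-\hat P_j(T)\Big].
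\]
The weights $\omega_k(x,0)$ do not depend on $T$, so $\xi_j$ is linear. Since $\omega_k\le1$,
\begin{equation}\label{mass}
\Ex\hat P_j(|T|)\le m\,\Ex_Q|T| .
\end{equation}
If $I_T>0$, then $\xi_j(T)=\sqrt N\,\grad\lanm(0)=(I_T+o_p(1))\sqrt N\,\thnm(T)$ by \eqref{taylor}. If $I_T=0$, then $T$ is a function of $x$ almost everywhere with respect to the equivalent measures $P_\star$ and $Q$, so $\xi_j(T)=0$. Hence the law $\mu_j(T)$ of $\xi_j(T)$ converges for every bounded $T$.

We first show that near one function $T_0$ this convergence is stable under perturbation. The category argument is the one behind the Vitali--Hahn--Saks theorem. Let $\mathcal T$ be the complete metric space of $[0,1]$-valued functions in $L^1(P_\star+Q)$, and let $\Delta$ be the bounded Lipschitz distance between laws. By \eqref{mass}, each map $T\mapsto\mu_j(T)$ is continuous on $\mathcal T$. For each $k$, the closed sets
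\[
F_{k,l}=\{T\in\mathcal T:\ \Delta(\mu_i(T),\mu_j(T))\le1/k\ \text{ for all }i,j\ge l\},\qquad l\ge1,
\]
cover $\mathcal T$. Their boundaries are nowhere dense, so by Baire's theorem some $T_0$ lies on none of these boundaries. Thus for every $k$ it is interior to some $F_{k,l}$. If $T_j\to T_0$ in $\mathcal T$, then for large $j$
\[
\Delta(\mu_j(T_j),\mu_j(T_0))\le2/k+\Delta(\mu_l(T_j),\mu_l(T_0)),
\]
and the last term tends to zero. Consequently $\mu_j(T_j)\to\mu:=\lim_j\mu_j(T_0)$.

We apply this to $T_j^-=T_0\ind_{A_j^c}$ and $T_j^+=T_j^-+\ind_{A_j}$, where $A_j=\{w>2m\}$. Both sequences tend to $T_0$. Suppose that $c_j=\sqrt N\,\tau(2m)\to c_\infty\in(0,\infty]$ along a subsequence, and put $R_j=\hat P_j(\ind_{A_j})/P_\star(A_j)\ge0$. The frequency of $A_j$ in the data has mean $\tau(2m)$ and variance at most $\tau(2m)/n=o(1/N)$. Therefore
\begin{equation}\label{diff}
\xi_j(T_j^+)-\xi_j(T_j^-)=\xi_j(\ind_{A_j})=c_j(1-R_j)+o_p(1).
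\end{equation}
As $P_\star(A_j)\ge2m\,Q(A_j)$, inequality \eqref{mass} gives $\Ex R_j\le1/2$. So $\Pb(R_j\le3/4)\ge1/3$, and tightness of the left side of \eqref{diff} excludes $c_\infty=\infty$. Along a further subsequence,
\[
\big(\xi_j(T_j^+),\xi_j(T_j^-),R_j\big)\tod(\xi^+,\xi^-,R).
\]
Here $\xi^+$ and $\xi^-$ both have law $\mu$, and $\xi^+-\xi^-=c_\infty(1-R)$ with $R\ge0$, $\Ex R\le1/2$. Let $\pi_k$ be the projection of $\mathbb R$ onto $[-k,k]$. The variable $\pi_k(\xi^+)-\pi_k(\xi^-)$ has mean zero and is dominated by the integrable variable $|\xi^+-\xi^-|$. Letting $k\to\infty$ we get $0=c_\infty(1-\Ex R)\ge c_\infty/2$, a contradiction. This proves the first claim.

Now let $n=m$ run through all positive integers. By monotonicity of $\tau$, the first claim gives \eqref{tail}. Write $\bar\phi_T$ for the function $\bar\phi$ of the family \eqref{tilt}, that is
\[
\bar\phi_T(y)=\Ex_X\Big[w(y|X)\Big(T(y,X)-\int T(z,X)p_\star(z|X)\,dz\Big)\Big].
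\]
It vanishes a.e.\ if $I_T=0$. Otherwise \eqref{expb} shows that $n^{-1/2}\sum_{k\le n}\bar\phi_T(Y^k)$ is tight.

For i.i.d.\ summands such tightness forces a finite variance. Indeed, let $\eta$ be the difference of two summands and $\chi\ge0$ its characteristic function. Tightness gives $t>0$ with $\chi(t/\sqrt n)^n\ge1/2$ for all $n$. Then $n\Ex[1-\cos(t\eta/\sqrt n)]\le\log2$, and $\Ex\eta^2<\infty$ by Fatou's lemma.

So $T\mapsto\bar\phi_T$ is a linear map from $L^\infty(Q)$ to $L^2(h)$. It is continuous as a map into $L^1(h)$, hence bounded by the closed graph theorem. Extend it to complex functions and take $T_l=\exp(\mathrm{i}ly_1)$, where $y_1$ is the first coordinate of $y$. By the Riemann--Lebesgue lemma and dominated convergence, $|\bar\phi_{T_l}(y)|\to\bar w(y)$ whenever $\bar w(y)<\infty$, which is almost everywhere. Fatou's lemma gives $\bar w\in L^2(h)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
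Part (i) follows from Theorem \ref{bounded} and from Theorem \ref{converse} with $n=m$. In (ii) we have $b_m\asymp\tau(2m)\asymp m^{-\alpha}$. The two theorems, applied along subsequences on which $N/n$ and $N/m$ converge, show that the exact condition is $\sqrt N\,m^{-\alpha}\to0$. Since $\alpha\le1/2$, it is equivalent to $n/m^{2\alpha}\to0$.
\end{proof}

\section{Model with unbounded scores}

We now state the general theorem. In it the covariate space, the scores, the weights and the norming constants may all be unbounded.

\begin{thm}\label{main}
Assume {\rm(M)}, {\rm(R)} and any one of the following conditions:
\begin{enumerate}
\item[(a)] $p>0$ and $L(y,x)\le K(x)$, where $\Ex K^2(X)<\infty$ and
\[
\Ex_{P_\star}\big[K\,\ind(Kw>t)\big]=o(t^{-1/2}),\qquad t\to\infty;
\]
\item[(b)] $p>0$, $\Ex_QL^r<\infty$ for every $r$, and $\Ex_Q(w^U)^q<\infty$ for some $q>3/2$;
\item[(c)] $\Ex_h\phi(Y|x)=0$ for all $x$, $\;ma_m(a_m+b_m)\to0$, and
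\[
\sup_x|Z_m(x,\tht)-1|+\sup_x|\grad Z_m(x,\tht)|+\sup_{x,\ \theta\in U}|\hess Z_m(x,\theta)|\topr0 .
\]
\end{enumerate}
Then a consistent root exists. For every consistent root, as $n,m\to\infty$ at arbitrary rates,
\begin{equation}\label{exp}
-(D+o_p(1))(\thnm-\tht)=\frac1n\sum_{i=1}^ns(Y_i|X_i)-\frac1m\sum_{k=1}^m\bar\phi(Y^k)+o_p(N^{-1/2}).
\end{equation}
If $\bar\phi\in L^2(h)$, then \eqref{AN} holds. Conversely, if the MC sample is i.i.d.\ and $\sqrt n(\hat\theta_n^n-\tht)=O_p(1)$, then $\bar\phi\in L^2(h)$.
\end{thm}

For constant $K$ the tail condition in (a) is \eqref{tail}. By Example \ref{toy}, the number $3/2$ in (b) cannot be replaced by a smaller one. The comparison with earlier theorems and two applications follow the proof.

\begin{proof}
We shall check in each case that $\Ex_h\phi(Y|x)=0$ for almost all $x$ and that
\begin{align}
&ma_m(a_m+b_m)\to0,\label{c1}\\
&\frac1n\sum_{i=1}^n|\grad\log Z_m(X_i,\tht)-\Gamma_m(X_i)|=o_p(m^{-1/2}),\label{c2}\\
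&\frac1n\sum_{i=1}^nH_m(X_i)\topr0.\label{c3}
\end{align}
This is enough. Indeed, \eqref{c1} implies that $\Ex_Q|\phi|<\infty$ and that the right side of \eqref{good} is $o(N^{-1/2})$. Together with \eqref{c2} this gives $\grad r_n^m(\tht)=m^{-1}\sum_k\bar\phi(Y^k)+o_p(N^{-1/2})$. By \eqref{c3}, Lemma \ref{lemT} applies and yields \eqref{exp} and \eqref{AN}. In the converse statement, \eqref{exp} shows that $n^{-1/2}\sum_{k\le n}\bar\phi(Y^k)$ is tight. As in the proof of Theorem \ref{converse}, every coordinate of $\bar\phi$ then has a finite variance.

\emph{Case (a).} Since $w^U\le e^{\delta K(x)}w$, Lemma \ref{lemH} applies to every $x$. We have $H_m(x)\le2K^2(x)$, so \eqref{c3} follows by dominated convergence. Both $a_m$ and $b_m$ are at most
\[
\Ex_Q\psi_m(Kw)=\frac1m\int_0^m\Ex_{P_\star}[K\ind(Kw>t)]\,dt=o(m^{-1/2}),
\]
which proves \eqref{c1}. By \eqref{conv} and \eqref{bad}, the expectation of the left side of \eqref{c2} is at most $c\,\Ex_Q[K\psi_m(w)]\le c\,\Ex_Q\psi_m(Kw)$.

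\emph{Case (b).} By H\"older's inequality we can decrease $q$ so that $3/2<q<2$ and $w^UL^2\in L^q(Q)$. In particular, Lemma \ref{lemH} applies to almost every $x$. Put $\gamma=q-1>1/2$. Since $\psi_m(t)\le t^qm^{-\gamma}$, inequality \eqref{bad} gives
\begin{equation}\label{poly}
a_m+b_m+\sup_{\theta\in U}\Pb\big(Z_m(X,\theta)<1/2\big)=O(m^{-\gamma}).
\end{equation}
This proves \eqref{c1}. Let $M_m=\max_{k\le m}L(Y^k,X)$, so that $\Ex M_m^r\le m\,\Ex_QL^r$. By \eqref{conv} and H\"older's inequality, the expectation of the left side of \eqref{c2} is at most
\[
\Ex\big[M_m\ind(Z_m(X,\tht)<1/2)\big]=O\big(m^{1/r-\gamma(1-1/r)}\big).
\]
For large $r$ this is $o(m^{-1/2})$.

To prove \eqref{c3}, consider the event $E_m=\{\inf_UZ_m(X,\theta)<1/(2e)\}$. Let $\varepsilon=\gamma/(2d)$ and choose an $m^{-\varepsilon}$-net in $U$ with $O(m^{\gamma/2})$ points. By \eqref{conv}, the function $\log Z_m(X,\cdot)$ is Lipschitz on $U$ with constant $M_m$. If $E_m$ occurs and $M_m\le m^\varepsilon$, then $Z_m(X,\theta)<1/2$ at some point of the net. Hence \eqref{poly} and Markov's inequality with large $r$ give
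\[
\Pb(E_m)=O(m^{1-\varepsilon r})+O(m^{\gamma/2-\gamma})=O(m^{-\gamma/2}).
\]
It follows that, for large $r$,
\[
\Ex[H_m(X)\ind_{E_m}]\le2\,\Ex[M_m^2\ind_{E_m}]=O\big(m^{2/r-(\gamma/2)(1-2/r)}\big)=o(1).
\]
Outside $E_m$, inequality \eqref{conv} gives
\[
H_m(X)\le\frac{4e}m\sum_{k=1}^mw^U(Y^k|X)L^2(Y^k,X).
\]
The right side is bounded in $L^q$, hence uniformly integrable. Since $H_m(X)\to0$ a.s., we conclude that $\Ex H_m(X)\to0$.

\emph{Case (c).} By Taylor's formula, $Z_m-1$, $\grad Z_m$ and $\hess Z_m$ tend to zero in probability uniformly on $\mathcal X\times U$. Thus $\sup_xH_m(x)\topr0$, and the sum in \eqref{c2} vanishes with probability tending to one. The remaining conditions are assumed.
\end{proof}

The theorems of \cite{MNPR,MNR} are contained in case (c). Both papers assume $\tilde W=\Ex_Q|\phi|^2<\infty$. Then $ma_m\le\tilde W$, and \eqref{c1} holds because $b_m\to0$. The uniform convergence in (c) is assumption 7 of \cite[Theorem 3.2]{MNR}. It also follows from assumptions 6 and 7 of the main theorem of \cite{MNPR}. Under them $C_m-C\topr0$ in $C^2(U)$ and $1/C$ is bounded in $C^2(U)$, both uniformly in $x$, while $Z_m-1=(C_m-C)/C$. Cases (a) and (b) need neither uniform convergence nor $\tilde W<\infty$.

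We close this section with two exponential families $f(y|x,\theta)=f_0(y)\exp(\theta^TT(y,x))$. By concavity, the conclusions apply to the global maximizer of \eqref{mcml}.

First let $\mathcal Y$ be finite, $f_0>0$ and $|T(y,x)|\le{\rm const}\cdot(1+|x|)$, as in the autologistic model. Suppose that $\Ex|X|^2<\infty$ and $D$ is negative definite. We can take $K(x)={\rm const}\cdot(1+|x|)$, so (R) holds. The weights are bounded, so the expectation in (a) is $O(1/t)$ and $\bar\phi$ is bounded. Hence \eqref{AN} holds for every irreducible chain with stationary density $h$ and every starting point. In \cite{MNPR,MNR} this model is treated for compact $\mathcal X$.

Next consider correctly specified Gaussian regression, with $f=\exp(\theta xy-y^2/2)$, $X\sim\mN(0,1)$, $\tht\ne0$ and $h=\mN(0,v)$. For every MC sample $Z_m(x,\tht)\to0$ as $x\to\infty$, so the earlier theorems apply for no value of $v$. Condition (R) holds, and $L$ is bounded by a polynomial. The moment condition in (b) holds for small $\delta$ if the form $\frac32(y-\tht x)^2+x^2-y^2/(2v)$ is positive definite, that is, if $v>1/3+\tht^2/2$. The function $h\bar\phi$ is the derivative at $\tht$ of the $\mN(0,1+\theta^2)$ density, so $\bar\phi\in L^2(h)$ exactly when $v>1/2+\tht^2/2$. Therefore \eqref{AN} holds for \emph{every} $v$ for which $\bar\phi\in L^2(h)$. For comparison, $\tilde W$ is finite only if $v>1/2+\tht^2$.

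\section{Correctly specified model}

By Theorem \ref{converse}, condition \eqref{tail} can be avoided only by changing the estimator. We add one term to each MC sum in \eqref{mcml} and maximize
\begin{equation}\label{augl}
\frac1n\sum_{i=1}^n\left[\log f(Y_i|X_i,\theta)-\log\frac1{m+1}\left(\frac{f(Y_i|X_i,\theta)}{h(Y_i)}+\sum_{k=1}^m\frac{f(Y^k|X_i,\theta)}{h(Y^k)}\right)\right].
\end{equation}
This is the criterion of \cite{McF,MC} with a shared MC sample. It needs no further simulation, and it is concave in exponential families.

\begin{thm}\label{aug}
Assume that
\begin{enumerate}
\item $g(y|x)=p(y|x,\tht)$ and $V$ is positive definite,
\item the MC sample is i.i.d.,
\item $p>0$ and $L(y,x)\le K(x)$, where $\Ex K^2(X)<\infty$,
\item the function $y\mapsto\Ex_X[K(X)w(y|X)]$ belongs to $L^2(h)$.
\end{enumerate}
Then \eqref{augl} has a consistent root. Every such root satisfies \eqref{exp} and \eqref{AN} for $n,m\to\infty$ at arbitrary rates, with $D=-V$ and $W=\VAR_h\bar\phi$.
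\end{thm}

For constant $K$, assumption 4 says that $\bar w\in L^2(h)$, and $\tau$ may decrease arbitrarily slowly. In Example \ref{toy} the modified estimator therefore has the predicted normal limit for every $\alpha>0$. That the gradient of \eqref{augl} at $\tht$ is unbiased is known. The difficulty lies in its fluctuation, which the shared sample does not average out over the observations. We control it by inequality \eqref{six}, which holds for any distribution of the weights.

\begin{proof}
Criterion \eqref{augl} equals $\lan-r$, where
\[
r(\theta)=\frac1n\sum_{i=1}^n\log\frac{w_\theta(Y_i|X_i)+mZ_m(X_i,\theta)}{m+1}.
\]
Lemma \ref{lemH} applies to every $x$, and the differentiation in its proof gives $\Ex_gs=0$ and $D=-V$. So (R) holds by assumption 3. For fixed $(Y_i,X_i)$, the fraction above tends a.s.\ to one in $C^2(U)$. As in \eqref{conv}, the Hessian of its logarithm is bounded by $2K^2(X_i)$. Hence $\sup_U|\hess r|\topr0$. Assumption 4 gives $\bar\phi\in L_0^2(h)$. By Lemma \ref{lemT}, it remains to prove
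\begin{equation}\label{goal}
\grad r(\tht)=\frac1m\sum_{k=1}^m\bar\phi(Y^k)+o_p(N^{-1/2}).
\end{equation}

Put $S_m(x)=\sum_{k\le m}w(Y^k|x)$ and
\[
\tilde s_m(y,x)=\frac{\phi(y|x)+\sum_{k\le m}\phi(Y^k|x)}{w(y|x)+S_m(x)},\qquad F_m=\int\tilde s_m\,dP_\star .
\]
Thus $\grad r(\tht)=n^{-1}\sum_i\tilde s_m(Y_i,X_i)$, and $F_m$ is its conditional mean given the MC sample. We have $|\tilde s_m(y,x)|\le K(x)$ and $\tilde s_m(y,x)\to0$ a.s. Therefore
\[
n\,\Ex|\grad r(\tht)-F_m|^2\le\Ex|\tilde s_m(Y_1,X_1)|^2\to0 .
\]
So \eqref{goal} will follow if $R_m=F_m-m^{-1}\sum_{k\le m}\bar\phi(Y^k)$ satisfies $m\,\Ex|R_m|^2\to0$.

First we check that $\Ex R_m=0$. Fix $x$, add an independent draw $Y^0\sim h$, and write $w_k=w(Y^k|x)$, $\phi_k=\phi(Y^k|x)$. By exchangeability,
\[
\Ex\int\tilde s_m(y,x)p_\star(y|x)\,dy=\Ex\left[w_0\,\frac{\sum_{k=0}^m\phi_k}{\sum_{k=0}^mw_k}\right]=\frac1{m+1}\,\Ex\sum_{k=0}^m\phi_k=0 .
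\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function $R$ of independent variables by $\sum_k\Ex|R-R^{(k)}|^2$, where $R^{(k)}$ is any function not depending on the $k$th variable. The function $R_m$ is symmetric, and we take $R^{(m)}=F_{m-1}-m^{-1}\sum_{k<m}\bar\phi(Y^k)$. This gives
\begin{equation}\label{ES}
m\,\Ex|R_m|^2\le\Ex\big|m(F_m-F_{m-1})-\bar\phi(Y^m)\big|^2 .
\end{equation}
If $Y^m=z$, the formula for updating a weighted mean shows that
\begin{equation}\label{incr}
m(F_m-F_{m-1})-\bar\phi(z)=\Ex_X\big[w(z|X)\,e_m(z,X)\big],
\end{equation}
where
\[
e_m(z,x)=\int\frac{m\,[s(z|x)-\tilde s_{m-1}(y,x)]}{w(y|x)+S_{m-1}(x)+w(z|x)}\,p_\star(y|x)\,dy-s(z|x).
\]
The variable $e_m(z,x)$ depends only on $Y^1,\ldots,Y^{m-1}$. Fix $z$ and $x$. Almost surely $S_{m-1}(x)/m\to1$ and $m^{-1}\sum_{k<m}\phi(Y^k|x)\to0$. Then the fraction under the integral tends to $s(z|x)$ for every $y$, and it is bounded by $2K(x)m/S_{m-1}(x)$. Hence $e_m(z,x)\to0$ a.s. Moreover,
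\[
|e_m(z,x)|\le K(x)\big(2G_m(x)+1\big),\qquad G_m(x)=\int\frac{m\,p_\star(y|x)}{w(y|x)+S_{m-1}(x)}\,dy .
\]

We claim that for all $m$ and $x$
\begin{equation}\label{six}
\Ex\,G_m^3(x)\le6 .
\end{equation}
The function $\lambda(t)=\Ex_he^{-tw(Y|x)}$ decreases from $1$ to $0$ on $[0,\infty)$, and $-\lambda'(t)=\int e^{-tw(y|x)}p_\star(y|x)\,dy$. Writing $1/a=\int_0^\infty e^{-ta}dt$, we obtain
\[
G_m(x)=m\int_0^\infty e^{-tS_{m-1}(x)}\big(-\lambda'(t)\big)\,dt .
\]
Now use independence, the bound $\lambda(t_1+t_2+t_3)\le\min_i\lambda(t_i)$ and the substitution $u_i=\lambda(t_i)$:
\begin{align*}
\Ex\,G_m^3(x)&=m^3\int_{[0,\infty)^3}\lambda(t_1+t_2+t_3)^{m-1}\prod_{i=1}^3\big(-\lambda'(t_i)\big)\,dt\\
&\le m^3\int_{[0,1]^3}\min(u_1,u_2,u_3)^{m-1}\,du=\frac{6m^3}{m(m+1)(m+2)} .
\end{align*}
This proves \eqref{six}.

Consequently the $L^3$ norm of $e_m(z,x)$ is at most $(2\cdot6^{1/3}+1)K(x)\le5K(x)$. By uniform integrability its $L^2$ norm $\|e_m(z,x)\|_2$ tends to zero, and this norm is also at most $5K(x)$. From \eqref{ES}, \eqref{incr} and Minkowski's integral inequality,
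\[
m\,\Ex|R_m|^2\le\int\Big(\Ex_X\big[w(z|X)\,\|e_m(z,X)\|_2\big]\Big)^2h(z)\,dz .
\]
By assumption 4, dominated convergence applies first to the integral over $X$ and then to the integral over $z$. The right side tends to zero, which proves \eqref{goal}.
\end{proof}

\end{document}
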